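\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\cost}{cost}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Learning Wide ReLU Networks beyond Degree Two:\\
A Sharp Computational Threshold at $md^2$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample complexity of efficiently learning a random two-layer ReLU network with $d$ Gaussian inputs and $m$ hidden units is studied, for $d\lesssim m\ll d^2$. About $d^2$ samples determine the quadratic part of such a network, and about $md$ samples determine all of it if computation is unlimited. We show that the threshold for improving on the quadratic part with low-degree polynomials is $md^2$ samples, up to logarithmic factors. Below the threshold, no estimator of polylogarithmic degree in the labels improves on it, whatever its dependence on the inputs. Above the threshold, an explicit polynomial of logarithmic degree does. When the width is proportional to the dimension, the threshold is $d^3$, and above it a polynomial-time algorithm attains arbitrarily small error. The lower bound rests on an estimate for cumulants of the network conditioned on its quadratic part.
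\end{abstract}

\section{Introduction}

We study how many samples an efficient algorithm needs to learn a wide bias-free ReLU network with one hidden layer and random hidden weights.

Let $d$ be the input dimension and $m$ the number of hidden units. The learner observes $n$ pairs $(x_i,y_i)$, with independent inputs $x_i\sim N(0,I_d)$ and labels
\begin{equation}\label{model}
y_i=f(x_i)+\sqrt{\Delta}\,\epsilon_i,
\qquad
f(x)=\frac1{\sqrt m}\sum_{j=1}^m v_j\,\sigma(w_j^\top x).
\end{equation}
Here $\sigma(z)=\max\{z,0\}$, the $\epsilon_i$ are independent standard Gaussian variables, and $\Delta>0$ is fixed. The output weights $v_j\in\{-1,1\}$ are known. The hidden weights $w_j$ of this \emph{teacher} network are unknown, and are either independent Gaussian vectors or a random orthonormal system.

The Hermite components of degree at most two carry $97.7\%$ of the squared Gaussian norm of $\sigma$. (The same fraction appears in the spectrum of the Fisher information matrix of these networks \cite{Takeishi}.) The corresponding part of $f$ is learned by linear methods from about $d^2$ samples. What remains is a mean squared error of
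\[
R_*=\frac{\pi-3}{4\pi}\approx 0.0113 .
\]
The teacher has only $md$ parameters. Hence, with unlimited computation, standard pseudo-dimension bounds \cite{Bartlett} give vanishing error from about $md$ samples. Rotation-invariant kernel methods, on the other hand, need about $d^4$ samples to learn a component of degree four \cite{Ghorbani}.

Where efficient algorithms lie between these scales is a central question about networks of \emph{extensive width}, meaning $m\propto d$. Barbier et al.\ \cite{Barbier} analyzed the regime $n\propto d^2$ by the replica method. They predicted a phase in which only the components of degree at most two are learned, followed by a \emph{specialization} phase in which the hidden units are found. For constant or discrete output weights, their experiments indicate that reaching the second phase takes exponential time. To our knowledge, the sample size at which this barrier disappears has not been determined.

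In this paper, we determine it in the low-degree model of computation \cite{SW}. Our results can be summarized as follows, where $\ll$ and $\gg$ hide powers of $\log d$.
\begin{align*}
d^2\ll n\ll md^2:&\quad\text{the best error at polylogarithmic degree is }R_*+o(1),\\
n\gg md^2:&\quad\text{degree }O(\log d)\text{ attains error at most }R_*-\tfrac1{48\pi}+o(1),\\
n\gg d^3,\ m\propto d:&\quad\text{polynomial time suffices for arbitrarily small error.}
\end{align*}
The degree is measured in the labels only. The lower bound allows arbitrary computation on the inputs, and it still holds when the quadratic part of $f$ is revealed. Thus the statistical and the computational sample complexities differ by a factor $d$.

The difficulty comes from the low-order components of the ReLU. They are strong, and learning them imposes about $d^2/2$ constraints on the weights. At extensive width this is a constant fraction of all degrees of freedom. Conditioned on these constraints the hidden units are dependent, and the remaining randomness is a Haar orthogonal matrix which mixes them. We show that, despite this dependence, the joint cumulants of the network outputs have two properties at once. They grow only linearly in the width, and they vanish to high order when the inputs are nearly orthogonal. The two gains multiply, and their product gives the threshold $md^2$.

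Extensive-width teachers were studied for $n\propto d$ by Cui et al.\ \cite{Cui}, and for the quadratic activation with $n\propto d^2$ by Maillard et al.\ \cite{Maillard}. Recent work using statistical physics describes the transitions at which individual features become learnable \cite{Nguyen} and the dynamics of specialization \cite{Zhou}. The latter singles out the fourth Hermite component for ReLU-like activations.

The closest lower bound that we know is due to Oko et al.\ \cite{Oko}. They obtain the scale $md^{p/2}$ for correlational statistical queries, when all Hermite coefficients of the activation below an order $p>2$ vanish. The ReLU violates this assumption, and such queries do not allow nonlinear processing of the labels. Our results show that a random ReLU teacher nevertheless behaves as if $p=4$. The query lower bounds for ReLU networks in \cite{DKKZ,Goel} use specially arranged units whose low-order components cancel. The hardness results in \cite{Mondelli,Wein} concern tensor decomposition with too many components, whereas the obstacle here is a lack of samples.

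Our lower bound starts from the cumulant inequality of Schramm and Wein \cite{SW}. Its diagram count is related to the estimates for cumulants of Haar matrices in Weingarten calculus \cite{CS}, but we give a direct proof which covers a non-polynomial activation. The algorithms use tensor unfolding \cite{Richard} and an iterated projection of moment tensors in the spirit of \cite{LiuLi}.

\section{Preliminaries}

This section fixes the assumptions and collects the tools used in the proofs.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The all-ones vector is $\one$, and $\circ$ is the entrywise product. The letter $C$ denotes constants which may change from line to line.

Let $W\in\R^{m\times d}$ have rows $w_j^\top$. All results hold for both of the following priors.
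\begin{itemize}
\item[(G)] The $w_j$ are independent with law $N(0,I_d/d)$.
\item[(O)] We have $m\le d$, and $w_1,\dots,w_m$ form a uniformly random orthonormal system.
\end{itemize}
We fix $\gamma\in(0,1)$ and $\Delta>0$, take limits as $d\to\infty$, and assume throughout that
\[
\gamma d\le m\le d^{2-\gamma}.
\]
We also assume that each sign which occurs among the $v_j$ occurs at least $m/4$ times. This includes $v=\one$ and, with high probability, uniformly random signs.

\subsection{Hermite Decomposition of the Teacher}\label{sec_hermite}

Let $h_l=\mathrm{He}_l/\sqrt{l!}$ be the orthonormal Hermite polynomials. Then $\sigma=\sum_l\mu_lh_l$, where
\[
\mu_0=\frac1{\sqrt{2\pi}},\qquad \mu_1=\frac12,\qquad
\mu_l=\frac{\mathrm{He}_{l-2}(0)}{\sqrt{2\pi\, l!}}\quad(l\ge2).
\]
So $\mu_l=0$ for odd $l\ge3$, $\mu_l\neq0$ for even $l$, and $\mu_4^2=1/(48\pi)$. Removing the first three terms leaves
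\[
\tau(z)=\frac{|z|}2-\frac{z^2+1}{2\sqrt{2\pi}} .
\]
This function is even, satisfies $|\tau(z)|\le1+z^2$, and is orthogonal to all polynomials of degree at most three. Its squared Gaussian norm is $R_*$. We split the teacher as
\begin{equation}\label{split}
f=q+g,\qquad g(x)=\frac1{\sqrt m}\sum_{j=1}^m v_j\,\tau(w_j^\top x).
\end{equation}
The \emph{quadratic part} $q$ depends on $W$ only through $\sum_jv_jw_j$ and $\sum_jv_jw_jw_j^\top$.

Let $H_l(x)$ be the symmetric tensor with $\langle H_l(x),u^{\otimes l}\rangle=h_l(u^\top x)$ for all unit vectors $u$. For every tensor $E$ of order $l$, orthonormality and Gaussian hypercontractivity give
\begin{equation}\label{hyper}
\E\langle H_l(x),E\rangle^2\le\|E\|_F^2,\qquad
\bigl(\E\langle H_l(x),E\rangle^4\bigr)^{1/2}\le3^l\|E\|_F^2 .
\end{equation}

\subsection{Low-Degree Estimators and Cumulants}\label{sec_cum}

Let $x_0\sim N(0,I_d)$ be an independent test input. An \emph{estimator of degree $D$} is a polynomial $\hat f$ of total degree at most $D$ in $y_1,\dots,y_n$. Its coefficients may be arbitrary measurable functions of $x_0,\dots,x_n$. For any estimator we put
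\[
\Risk(\hat f)=\E\bigl(\hat f-f(x_0)\bigr)^2,
\]
where the expectation includes the teacher.

The joint cumulant of $U_1,\dots,U_r$ is
\begin{equation}\label{momcum}
\kappa(U_1,\dots,U_r)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\prod_{a\in B}U_a,
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,r\}$. It is multilinear and additive over sums of independent random vectors. It vanishes if its arguments split into two nonempty independent groups. We write $U^{[a]}$ for $a$ repeated arguments $U$.

We use two known results. The first is the formula of Leonov and Shiryaev \cite{LS}. Suppose that random variables are divided into groups. The cumulant of the group products equals the sum of $\prod_{B\in\pi}\kappa(B)$ over all partitions $\pi$ of the variables whose blocks connect all the groups.

The second is \cite[Theorem 2.2]{SW}. Let $U_0,\dots,U_n$ have all moments finite. Let $Y_i=U_i+\epsilon_i$ for $1\le i\le n$, where the $\epsilon_i$ are standard Gaussian and independent of each other and of the $U_i$. Then every polynomial $\psi$ of degree at most $D$ satisfies
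\begin{equation}\label{SWbound}
\E\bigl(\psi(Y)-U_0\bigr)^2\ge\E U_0^2-
\sum_{\alpha\in\mathbb Z_{\ge0}^n,\ |\alpha|\le D}
\frac{\kappa\bigl(U_0,U_1^{[\alpha_1]},\dots,U_n^{[\alpha_n]}\bigr)^2}{\alpha_1!\cdots\alpha_n!}.
\end{equation}

\section{Main Results}

We give one lower bound and two upper bounds. All proofs are in the appendices.

\begin{thm}\label{thm_lower}
There is an absolute constant $K$ such that the following holds. If
\[
1\le D\le d^{\gamma/K}\qquad\text{and}\qquad n\le\frac{md^2}{(D\log d)^K},
\]
then every estimator $\hat f$ of degree $D$ satisfies $\Risk(\hat f)\ge R_*-o(1)$. This remains true if the coefficients of $\hat f$ may also depend on $q$.
\end{thm}

The theorem is a consequence of the following estimate.

\begin{lem}\label{lem_cum}
There is an absolute constant $K_0\ge1$ with the following property. Let $O$ be Haar distributed on the group of $k\times k$ orthogonal matrices which fix $\one$. For fixed $\xi_1,\dots,\xi_s\in\R^k$, put
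\[
F_i=\sum_{j=1}^k\tau\bigl((O\xi_i)_j\bigr).
\]
Let $\alpha_1,\dots,\alpha_s$ be positive integers with sum $r$. Suppose that $s_1\ge1$ of them equal one and $s_2$ of them equal two. Let $Q$ be the Gram matrix of $\one,\xi_1,\dots,\xi_s$, divided by $k$. If every entry of $Q-I$ has absolute value at most $\delta$, where
\[
k^{-1/2}\le\delta\le\min\{k^{-1/4},(2r)^{-K_0}\},
\]
then
\begin{equation}\label{cumbound}
\bigl|\kappa\bigl(F_1^{[\alpha_1]},\dots,F_s^{[\alpha_s]}\bigr)\bigr|
\le(2r)^{K_0r}\,k\,\delta^{2s_1+s_2}.
\end{equation}
\end{lem}

\noindent{\bf Remark:}
We apply the lemma with $k\approx m$ and $\delta\approx d^{-1/2}$. A label used once then contributes a factor of about $1/(md^2)$ to a squared cumulant in \eqref{SWbound}. A label used twice contributes $1/(m^2d)$, and a label used more often contributes at most $1/m^3$. There are $n$ choices for each label, which explains the threshold. At extensive width, all three factors have order $d^{-3}$.

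\medskip
The next theorem shows that both the value $R_*$ and the sample size in Theorem \ref{thm_lower} are sharp.

\begin{thm}\label{thm_poly}
If $n\ge d^2(\log d)^7$, there is an estimator of degree one with risk at most $R_*+o(1)$. If $n\ge md^2(\log d)^9$, there is an estimator $\hat f$ of degree $O(\log d)$ with
\[
\Risk(\hat f)\le R_*-\frac1{48\pi}+o(1).
\]
Both estimators can be evaluated in time polynomial in $d$.
\end{thm}

At extensive width, the same number of samples suffices to learn the whole network.

\begin{thm}\label{thm_full}
Suppose also that $m\le d/\gamma$, and fix $\eta>0$. If $n\ge md^2(\log d)^9$, there is an estimator with risk at most $\eta+o(1)$ which can be evaluated in time $d^{O_\eta(1)}$.
\end{thm}

Together, the theorems describe the learning curve at extensive width. Let $m\propto d$ and $n=\lfloor d^{\beta}\rfloor$. For $2<\beta<3$, the best risk at degree $D$ tends to $R_*$, for all $D$ from one up to a small power of $d$. In this range the number of samples exceeds the number of parameters by a polynomial factor. For $\beta>3$, any fixed positive risk can be attained in polynomial time.

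\section{Conclusion and Discussion}

We have located the sample size at which low-degree estimators first learn more of a wide random ReLU network than its quadratic part. It is $md^2$, which lies between the statistical scale $md$ and the kernel scale $d^4$. The result supports the computational barrier observed in \cite{Barbier} at $n\propto d^2$. In the low-degree model, this barrier persists up to $n\approx d^3$ and ends there.

The proof of Lemma \ref{lem_cum} uses only that $\tau$ is even, grows at most quadratically, and is orthogonal to $1$ and $z^2$. The lemma therefore applies, with other constants, to activations such as the softplus and the GELU, whose odd part is linear.

\section{Limitations}

First, Theorem \ref{thm_lower} concerns low-degree estimators. It is evidence for hardness, but it does not exclude all polynomial-time algorithms. It also uses the label noise, and we make no claim for $\Delta=0$.

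Second, the proof needs large groups of units with equal output weights. For continuously distributed output weights, the quadratic part does not have the rotational symmetry that we use.

Finally, we have not optimized the powers of $D$ and $\log d$. For $m\gg d$, we show that the error drops by a constant at the threshold, but not that it tends to zero there.

\newpage
\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm_lower}}

We take $K=6K_0+5$ and assume that $d$ is large. Divide the hidden units into one or two classes $J$ according to the sign of $v_j$, and let $W_J$ consist of the corresponding rows of $W$. Both priors are invariant under left multiplication by orthogonal matrices. We may therefore generate the teacher as
\[
W_J=O_JW_J^0,
\]
where $W^0$ is drawn from the prior and the $O_J$ are independent Haar orthogonal matrices fixing $\one$. Since $\one^\top W_J$ and $W_J^\top W_J$ do not depend on $O_J$, the function $q$ is determined by $W^0$. We will condition on $\mathcal F=(W^0,x_0,\dots,x_n)$.

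Put $\delta=(\log d)/\sqrt d$ and $\xi_i^J=W_J^0x_i$. Let $\mathcal E$ be the event that
\[
\Bigl|\frac{\langle\xi_i^J,\xi_l^J\rangle}{|J|}-1_{\{i=l\}}\Bigr|\le\delta,
\qquad
\Bigl|\frac{\langle\xi_i^J,\one\rangle}{|J|}\Bigr|\le\delta
\]
for all classes $J$ and all $0\le i,l\le n$. Under (O), the vectors $\xi_0^J,\dots,\xi_n^J$ are independent and standard Gaussian. Under (G) and given the inputs, the rows of the matrix $(\xi_0^J,\dots,\xi_n^J)$ are independent centered Gaussian vectors with covariance $(x_i^\top x_l/d)_{i,l}$. We apply Bernstein's inequality, under (G) first to the inputs and then to the rows. As $|J|\ge\gamma d/4$ and $n\le d^4$, a union bound gives $\Pr(\mathcal E^c)\le d^{-20}$.

Given $\mathcal F$, the quantity $\hat f-q(x_0)$ is a polynomial of degree at most $D$ in
\[
Y_i=\frac{y_i-q(x_i)}{\sqrt\Delta}=\frac{g(x_i)}{\sqrt\Delta}+\epsilon_i .
\]
So \eqref{SWbound} applies conditionally, with $U_0=g(x_0)$ and $U_i=g(x_i)/\sqrt\Delta$. Denote the conditional cumulants in \eqref{SWbound} by $\kappa_\alpha$.

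On $\mathcal E$, we apply Lemma \ref{lem_cum} to each class. We take $k=|J|$ and $r=|\alpha|+1$, and use the vectors $\xi_i^J$ with $i=0$ or $\alpha_i>0$. The test input has multiplicity one, so $s_1\ge1$. The conditions on $\delta$ follow from $\gamma d/4\le k\le d^{2-\gamma}$ and $D^{K_0}\le d^{1/6}$. The classes are conditionally independent, so their cumulants add. With
\[
\Lambda=2\max\{1,\Delta^{-1/2}\}(2D+2)^{K_0},
\]
we obtain $|\kappa_\alpha|\le\Lambda^rm^{1-r/2}\delta^{2s_1+s_2}$. Equivalently,
\[
\kappa_\alpha^2\le\Lambda^2m\delta^4\prod_{i:\,\alpha_i>0}\zeta_{\alpha_i},
\qquad
\zeta_1=\frac{\Lambda^2\delta^4}{m},\quad
\zeta_2=\frac{\Lambda^4\delta^2}{m^2},\quad
\zeta_a=\Bigl(\frac{\Lambda^2}{m}\Bigr)^a\quad(a\ge3).
\]
Since $1/m\le\delta^2$ and $\Lambda^2\le m/2$, we have $\sum_{a\ge1}\zeta_a\le4\Lambda^6\delta^4/m$. Hence
\[
\sum_{|\alpha|\le D}\kappa_\alpha^2
\le\Lambda^2m\delta^4\Bigl(1+\sum_{a\ge1}\zeta_a\Bigr)^n
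\le\Lambda^2m\delta^4\exp\Bigl(\frac{4n\Lambda^6\delta^4}{m}\Bigr).
\]
The exponent is $O(1/\log d)$ by the assumption on $n$, and the prefactor is $O(d^{-2\gamma/3}\log^4d)$. It follows that
\[
\Risk(\hat f)\ge\E\bigl[g(x_0)^21_{\mathcal E}\bigr]-o(1).
\]
The indicator can be removed by the Cauchy--Schwarz inequality, since $\E g(x_0)^4\le Cm^2$.

Under (O), we have $\E g(x_0)^2=R_*$. Under (G), the terms in \eqref{split} are independent given $x_0$. Thus $\E[g(x_0)^2\mid x_0]\ge\Var\tau(\rho z)$, where $\rho=\|x_0\|/\sqrt d$ and $z\sim N(0,1)$. This variance is continuous in $\rho$ and equals $R_*$ at $\rho=1$. Since $\rho\to1$ in probability, Fatou's lemma gives $\E g(x_0)^2\ge R_*-o(1)$. \qed

\section{Proof of Lemma \ref{lem_cum}}\label{app_cum}

In this appendix all constants are absolute, and $r^{O(r)}$ denotes a quantity at most $(2r)^{Cr}$. The constants do not depend on $K_0$, which is chosen sufficiently large.

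\paragraph{Reduction to a few rows.}
Expand each of the $r$ arguments of the cumulant as a sum over $j$. The coordinates of $O\xi_1,\dots,O\xi_s$ are jointly exchangeable. So each term depends only on which of the $r$ row indices coincide. There are at most $r^r$ such patterns, and a pattern with $p$ distinct rows occurs at most $k^p$ times.

Fix a pattern and label its rows $1,\dots,p$. Put $Z_{ji}=(O\xi_i)_j$ for $j\le p$ and $1\le i\le s$. The term is $\kappa(\tau_1,\dots,\tau_r)$, where each $\tau_a$ has the form $\tau(Z_{ji})$. We call the $\tau_a$ \emph{observables}. Column $i$ carries $\alpha_i$ observables, and each of the $p$ rows carries at least one. It suffices to prove
\begin{equation}\label{goal}
|\kappa(\tau_1,\dots,\tau_r)|\le r^{O(r)}k^{1-p}\delta^{2s_1+s_2}.
\end{equation}

\paragraph{The joint density.}
Write $\det_+M=\det M$ if $M$ is positive definite, and $\det_+M=0$ otherwise. If $p+s\le N$, the upper left $p\times s$ block $U$ of an $N\times N$ Haar orthogonal matrix has density proportional to $\det_+(I-UU^\top)^{(N-p-s-1)/2}$ \cite[Chapter 7]{Eaton}.

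Let $\bar\xi\in\R^s$ have entries $\langle\xi_i,\one\rangle/k$. Let $kQ'$ be the Gram matrix of the projections of the $\xi_i$ onto $\one^\perp$. The projections of the first $p$ coordinate vectors have Gram matrix $I_p-\one\one^\top/k$. Since $O$ acts as a Haar matrix on $\one^\perp$,
\[
Z-\one\bar\xi^\top\ \overset{\mathrm{law}}{=}\ (I_p-\one\one^\top/k)^{1/2}\,U\,(kQ')^{1/2},
\]
with $N=k-1$. The Schur complement formula gives
\[
(\one,Z)\,Q^{-1}(\one,Z)^\top=\one\one^\top+(Z-\one\bar\xi^\top)Q'^{-1}(Z-\one\bar\xi^\top)^\top .
\]
So the density of $Z$ is proportional to
\[
{\det}_+\bigl(I-k^{-1}(\one,Z)Q^{-1}(\one,Z)^\top\bigr)^{(k-c)/2},
\qquad c=p+s+2\le4r .
\]

Now multiply each row of $(\one,Z)$ by an independent uniform sign. This changes neither the observables nor the determinant. From now on, $Z$ denotes the resulting $p\times(s+1)$ matrix, with columns $0,\dots,s$.

Let $\E_0$ and $\kappa_0$ refer to the law under which all entries of $Z$ are independent, with uniform signs in column $0$ and standard Gaussian entries elsewhere. Relative to this law, the density of $Z$ is proportional to
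\[
\varrho(Z)=e^{\|Z\|_F^2/2}\,{\det}_+\bigl(I-k^{-1}ZQ^{-1}Z^\top\bigr)^{(k-c)/2}.
\]

\paragraph{Expansion of the density.}
Write $Q^{-1}=I+\delta A$. Since $\|Q-I\|\le2r\delta\le1/2$, we have $\|A\|\le4r$. Put $\theta_*=1/(k\delta^2)\le1$ and $S=1+\|Z\|_F^2$. For complex $t$ and $\theta$, define $Y_t=Z(I+tA)Z^\top$ and
\begin{equation}\label{defV}
V(t,\theta)=\frac{\|Z\|_F^2}2-(1-c\theta t^2)\sum_{\ell\ge1}\frac{(\theta t^2)^{\ell-1}}{2\ell}\tr Y_t^\ell .
\end{equation}
Note that $V(0,\theta)=0$. If $|\theta|\le1$ and $|t|\le1/(16rS)$, then $|\tr Y_t^\ell|\le(2S)^\ell$, and
\[
|V|\le2r|t|S+\sum_{\ell\ge2}|t|^{2\ell-2}(2S)^\ell+2r\sum_{\ell\ge1}|t|^{2\ell}(2S)^\ell\le1 .
\]
Write $e^{V}=\sum_{a\ge0}t^aP_a$, where the $P_a$ are polynomials in $\theta$ and $Z$, and $P_0=1$. Cauchy's estimate gives
\begin{equation}\label{Pa}
|P_a|\le e\,(16rS)^a\qquad\text{for all }Z\text{ and }|\theta|\le1 .
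\end{equation}
Set $L=6r$. We claim that, for all $Z$,
\begin{equation}\label{trunc}
\Bigl|\varrho-\sum_{a<L}\delta^aP_a(\theta_*)\Bigr|\le7\,(32r\delta S)^L\,e^{4r\delta S}.
\end{equation}
If $32r\delta S\le1$, the series for $\log\det$ gives $\varrho=e^{V(\delta,\theta_*)}$, and \eqref{trunc} follows from \eqref{Pa}. Otherwise, the sum in \eqref{trunc} is at most $2e(32r\delta S)^L$ in absolute value. Moreover, $\det_+(I-M)\le e^{-\tr M}$ and $c/k\le4r\delta$ give
\[
\varrho\le\exp\Bigl(\tfrac12\|Z\|_F^2\bigl[1-(1-4r\delta)^2\bigr]\Bigr)\le e^{4r\delta S}.
\]
This proves \eqref{trunc} in the second case as well.

\paragraph{An analytic approximation of the cumulant.}
Under $\E_0$, the variable $S-1-p$ is chi-squared with $ps\le r^2$ degrees of freedom. Hence $\E_0S^a\le(Cr^2)^a$ for $a\le14r$, and $\E_0e^{8r\delta S}\le C$.

Let $\psi$ be a product of $b\le r$ observables, so that $|\psi|\le S^b$, and put
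\[
M_\psi(t,\theta)=\sum_{a<L}t^a\,\E_0[\psi P_a].
\]
By \eqref{Pa}, there is a radius $t_0=1/(Cr^3)$ such that
\[
|M_1-1|\le\tfrac12,\qquad |M_\psi|\le C(Cr^2)^b
\qquad\text{for }|t|\le t_0,\ |\theta|\le1 .
\]
By \eqref{trunc} and the Cauchy--Schwarz inequality,
\[
\bigl|\E_0[\psi\varrho]-M_\psi(\delta,\theta_*)\bigr|\le r^{O(r)}\delta^{6r}.
\]
For large $K_0$, this gives $\E_0\varrho\ge1/4$. Therefore the true moment $\E\psi=\E_0[\psi\varrho]/\E_0\varrho$ differs from $(M_\psi/M_1)(\delta,\theta_*)$ by at most $r^{O(r)}\delta^{6r}\le1$.

Define $\Psi(t,\theta)$ by formula \eqref{momcum} for $\tau_1,\dots,\tau_r$, with each moment $\E\psi$ replaced by $M_\psi/M_1$. The absolute values of the coefficients in \eqref{momcum} sum to $r^{O(r)}$, and the block sizes in each term sum to $r$. So $\Psi$ is analytic and bounded by $r^{O(r)}$ for $|t|\le t_0$ and $|\theta|\le1$, and
\begin{equation}\label{approx}
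\bigl|\kappa(\tau_1,\dots,\tau_r)-\Psi(\delta,\theta_*)\bigr|\le r^{O(r)}\delta^{6r}.
\end{equation}

\paragraph{Vanishing of the low-order coefficients.}
Write $\Psi=\sum_a\Psi_a(\theta)t^a$. Modulo $t^L$, the ratio $M_\psi/M_1$ equals the formal power series $\E_0[\psi e^V]/\E_0e^V$. Extracting the coefficient of $z_1\cdots z_r$ in the formal series $\log\E_0\exp(\sum_az_a\tau_a+V)$, we obtain
\begin{equation}\label{formal}
\Psi\equiv\sum_{\nu\ge0}\frac1{\nu!}\,\kappa_0\bigl(\tau_1,\dots,\tau_r,V^{[\nu]}\bigr)\pmod{t^L}.
\end{equation}
In Appendix \ref{app_diag}, we show that the series on the right is divisible by $\theta^{p-1}t^\omega$, where
\[
\omega=2(p-1)+2s_1+s_2<L .
\]
Thus $\Psi_a=0$ for $a<\omega$. Cauchy's estimate gives $|\Psi_a(\theta)|\le r^{O(r)}t_0^{-a}$ for all $a$ and $|\theta|\le1$. For $a<L$, the Schwarz lemma improves this by the factor $|\theta|^{p-1}$. Since $\delta\le t_0/2$,
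\[
|\Psi(\delta,\theta_*)|\le r^{O(r)}\bigl(\theta_*^{p-1}\delta^\omega+\delta^{6r}\bigr).
\]
The first term in parentheses equals $k^{1-p}\delta^{2s_1+s_2}$. The second is no larger, because $\delta^4\le1/k$, $p\le r$, and $2s_1+s_2\le2r$. Together with \eqref{approx}, this proves \eqref{goal}. \qed

\section{Proof of Theorem \ref{thm_poly}}\label{app_poly}

Put $u_j=w_j/\|w_j\|$, $a_j=v_j\|w_j\|$, and $T_l=\sum_ja_ju_j^{\otimes l}$. By the homogeneity of $\sigma$, the Hermite component of $f$ of degree $l$ is $\mu_lm^{-1/2}\langle T_l,H_l\rangle$. We center the labels with a known quadratic polynomial:
\[
\tilde y_i=y_i-q_0(x_i),\qquad
q_0(x)=\frac{\sum_jv_j}{\sqrt m}\cdot\frac{\|x\|^2/d+1}{2\sqrt{2\pi}} .
\]
Under (G), let $P$ be the orthogonal projection of $\R^d\otimes\R^d$ onto the traceless matrices. Under (O), let $P$ be the identity. Put $b_j=P(u_j\otimes u_j)$. The following lemma is proved in Appendix \ref{app_gram}.

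\begin{lem}\label{lem_gram}
For large $d$, the following hold with probability at least $1-2e^{-\log^3d}$ over $W$, where $\varepsilon=Cd^{-\gamma/4}$.
\begin{itemize}
\item[(i)] For all $j$, we have $|a_j-v_j|\le\varepsilon$.
\item[(ii)] The Gram matrices of $(b_j)_j$ and of $(u_j^{\otimes l})_j$, for every $l\ge3$, are within $\varepsilon$ of $I_m$ in spectral norm.
\item[(iii)] We have $\E[\tilde y_1^4\mid W]^{1/2}\le C\log^6d$.
\end{itemize}
\end{lem}

Until the last paragraph of this proof, we condition on such a $W$. By (i) and (ii), for each $l\ge2$, the components of $f$ of degree greater than $l$ have total squared norm
\begin{equation}\label{tail}
(1+o(1))\sum_{l'>l}\mu_{l'}^2 .
\end{equation}

Given $N$ samples, we estimate the coefficient tensors of $f-q_0$ of degrees $l=0,1,2$ by $N^{-1}\sum_i\tilde y_iH_l(x_i)$. By (iii) and \eqref{hyper}, the total mean squared error is $O(d^2\log^6d/N)$. Adding back $q_0$ gives an estimator $\hat q$ of degree one. By \eqref{tail}, its conditional risk is $R_*+o(1)$ when $N\ge d^2\log^7d$.

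For the second estimator, we use $O(\log d)$ disjoint batches of size $N=\lceil md^2\log^7d\rceil$, one of which is reserved for $\hat q$. For a fixed even $l\ge4$, a batch gives the unbiased estimator
\[
\hat M_l=\frac{\sqrt m}{\mu_lN}\sum_i\tilde y_iH_l(x_i)
\]
of $T_l$. Again by (iii) and \eqref{hyper}, every tensor $E$ satisfies
\begin{equation}\label{var}
\Var\langle\hat M_l,E\rangle\le\frac{\vartheta}{d^2}\|E\|_F^2,
\qquad\vartheta=O_l(1/\log d).
\end{equation}

Regard tensors of order four as $d^2\times d^2$ matrices, and put
\[
T=PT_4P=\sum_ja_jb_jb_j^\top .
\]
We will use Schur's inequality
\begin{equation}\label{schur}
\|G\circ E\|\le\bigl(\max_jG_{jj}\bigr)\|E\|\qquad\text{for positive semidefinite }G .
\end{equation}
It shows that termwise tensor products of two or three of the families in (ii) have Gram matrices $I+O(\varepsilon)$. Hence $T_4$ and its orthogonal projection $T$ both have squared norm $(1+o(1))m$, and
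\begin{equation}\label{TT4}
\|T-T_4\|_F^2=o(m).
\end{equation}

If $G$ is the Gram matrix of $(b_j)_j$, the nonzero eigenvalues of $T$ are those of $G^{1/2}\diag(a)G^{1/2}$. There are $m$ of them, and each is within $O(\varepsilon)$ of $1$ or $-1$. Let $L$ be the smallest odd integer with $L\ge1+2\log_2d$. Since $L\varepsilon\to0$, we have
\begin{equation}\label{powers}
\|T^t\|^2\le2\quad(t\le L),\qquad\|T^L-T\|_F^2=o(m).
\end{equation}

Take independent copies $\hat M_4^{(1)},\dots,\hat M_4^{(L)}$, and define
\[
X_0=I_{d^2},\qquad X_t=P\hat M_4^{(t)}P\,X_{t-1}.
\]
The entries of $X_L$ have degree at most $L$ in the labels. With $E_t=P\hat M_4^{(t)}P-T$, we have
\[
X_t-T^t=\sum_{i=1}^tT^{t-i}E_iX_{i-1}.
\]
The summands have mean zero and are mutually orthogonal in mean square. By \eqref{var}, a fixed matrix $X$ and a fixed orthogonal projection $\Pi$ satisfy
\[
\E\|\Pi E_iX\|_F^2\le\vartheta\,\frac{\operatorname{rank}\Pi}{d^2}\,\|X\|_F^2 .
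\]
We use this with $\Pi=I$ for $i=t$, and with the projection onto the range of $T$ for $i<t$. Writing $e_t=\E\|X_t\|_F^2$, we get
\begin{equation}\label{rec}
\E\|X_t-T^t\|_F^2\le\vartheta e_{t-1}+\frac{2\vartheta m}{d^2}\sum_{i=1}^{t-1}e_{i-1}.
\end{equation}

We claim that $e_t\le2^{-t}d^2+4m$ for $t\le L$. This holds for $t=0$. If it holds for all smaller indices, the sum in \eqref{rec} is at most $2d^2+4mL\le3d^2$. Therefore
\[
\E\|X_t-T^t\|_F^2\le\vartheta\,(2^{1-t}d^2+10m).
\]
Adding $\|T^t\|_F^2\le2m$ proves the claim once $\vartheta\le1/5$. At $t=L$, the last display gives
\begin{equation}\label{XL}
\E\|X_L-T^L\|_F^2\le11\vartheta m=o(m).
\end{equation}
By \eqref{TT4}, \eqref{powers} and \eqref{XL}, we have $\E\|X_L-T_4\|_F^2=o(m)$. It follows from \eqref{hyper} and \eqref{tail} that
\[
\hat f=\hat q(x_0)+\frac{\mu_4}{\sqrt m}\langle X_L,H_4(x_0)\rangle
\]
has conditional risk at most $R_*-\mu_4^2+o(1)$.

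It remains to treat the teachers excluded by Lemma \ref{lem_gram}. Unconditionally, the $a$th moment of the norm of each empirical tensor above is at most $(da)^{Ca}$ for $a\ge2$. By H\"older's inequality, the squared Gaussian $L^2$ distance between either estimator and $f$ has second moment $e^{O(\log^2d)}$. The excluded teachers thus contribute at most $\exp(O(\log^2d)-\frac12\log^3d)=o(1)$ to the risk. \qed

\section{Proof of Theorem \ref{thm_full}}

We keep the notation of Appendix \ref{app_poly}, and condition on a teacher satisfying Lemma \ref{lem_gram}. For each fixed $l\ge2$, we construct an estimator $\hat T_{2l}$ with
\begin{equation}\label{ind}
\E\|\hat T_{2l}-T_{2l}\|_F^2=o(m).
\end{equation}
We start with $\hat T_4=X_L$ and proceed by induction.

Put $\phi_j=b_j$ if $l=2$, and $\phi_j=u_j^{\otimes l}$ if $l\ge3$. Let $B=\sum_ja_j\phi_j\phi_j^\top$, and regard $\hat T_{2l}$ as a $d^l\times d^l$ matrix. By \eqref{ind} and \eqref{TT4}, we have $\E\|\hat T_{2l}-B\|_F^2=o(m)$.

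Let $\Pi_l$ project onto the span of the $m$ leading left singular vectors of $\hat T_{2l}$, or onto its range if the rank is smaller than $m$. Note that $\Pi_2P=\Pi_2$. Since $B$ has rank $m$, the Eckart--Young theorem gives
\[
\|(I-\Pi_l)B\|_F\le\|(I-\Pi_l)\hat T_{2l}\|_F+\|\hat T_{2l}-B\|_F\le2\|\hat T_{2l}-B\|_F .
\]
The matrix with columns $a_j\phi_j$ has smallest singular value at least $1/2$. Therefore
\begin{equation}\label{proj}
\E\sum_j\|(I-\Pi_l)\phi_j\|^2\le4\,\E\|(I-\Pi_l)B\|_F^2=o(m).
\end{equation}

Using a new batch, we define
\[
\hat T_{2l+2}=(\Pi_l\otimes\Pi_l\otimes\Pi_2)\,\hat M_{2l+2}.
\]
The projection has rank at most $m^3$. By \eqref{var}, the total variance given the earlier batches is at most $\vartheta m^3/d^2$. This is $o(m)$ because $m\le d/\gamma$. The conditional mean is
\[
\sum_ja_j\,\Pi_l\phi_j\otimes\Pi_l\phi_j\otimes\Pi_2b_j .
\]
We remove the three projections one at a time. For any vectors $z_j$ and $z_j'$, the quantity $\|\sum_jz_j\otimes z_j'\|_F^2$ is at most $\sum_j\|z_j\|^2$ times the spectral norm of the Gram matrix of $(z_j')_j$. A projection does not increase this spectral norm. So, by Lemma \ref{lem_gram} and \eqref{proj}, each removal changes the tensor by $o(m)$ in mean squared norm.

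The resulting tensor $\sum_ja_j\phi_j\otimes\phi_j\otimes b_j$ is an orthogonal projection of $T_{2l+2}$. Both have squared norm $(1+o(1))m$ by \eqref{schur}, so their squared distance is $o(m)$. This proves \eqref{ind} for $l+1$.

Choose $l_0\ge2$ with $\sum_{l>2l_0}\mu_l^2\le\eta$, and set
\[
\hat f=\hat q(x_0)+\sum_{l=2}^{l_0}\frac{\mu_{2l}}{\sqrt m}\langle\hat T_{2l},H_{2l}(x_0)\rangle .
\]
By \eqref{hyper}, \eqref{tail} and \eqref{ind}, the conditional risk is at most $\eta+o(1)$. The excluded teachers contribute $o(1)$, as in Appendix \ref{app_poly}. The construction uses $L+l_0-1$ batches and tensors of order at most $2l_0$. This gives the stated sample size and running time. \qed

\section{Computation of the order of a diagram}\label{app_diag}

In this section, we prove that the series on the right of \eqref{formal} is divisible by $\theta^{p-1}t^\omega$. We use the notation of Appendix \ref{app_cum}.

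Expanding the traces in \eqref{defV} expresses $V$ as a combination of monomials
\[
\mathcal C=\prod_{a=1}^{\ell}Z_{j_ai_a}Z_{j_{a+1}i_a'},\qquad j_{\ell+1}=j_1 .
\]
We call such a monomial a \emph{cycle} of length $\ell=\ell(\mathcal C)$. Its $2\ell$ factors are joined in a circle by two alternating kinds of edges. A \emph{link} joins $Z_{j_ai_a}$ to $Z_{j_{a+1}i_a'}$. A \emph{corner} joins $Z_{j_{a+1}i_a'}$ to $Z_{j_{a+1}i_{a+1}}$, and so stays in one row. A link is \emph{oblique} if $i_a\ne i_a'$.

An oblique link can only come from $tA$, and $V$ has no term of order zero in $t$. Hence the coefficient of $\mathcal C$ is divisible by $\theta^{\ell-1}t^{\cost(\mathcal C)}$, where
\[
\cost(\mathcal C)=\max\bigl\{1,\ 2(\ell-1)+\#\{\text{oblique links of }\mathcal C\}\bigr\}.
\]
By multilinearity, it suffices to prove the following lemma.

\begin{lem}
If cycles $\mathcal C_1,\dots,\mathcal C_\nu$ satisfy $\kappa_0(\tau_1,\dots,\tau_r,\mathcal C_1,\dots,\mathcal C_\nu)\ne0$, then
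\[
\sum_i\bigl(\ell(\mathcal C_i)-1\bigr)\ge p-1,
\qquad
\sum_i\cost(\mathcal C_i)\ge2(p-1)+2s_1+s_2 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: the diagram.}
Apply the Leonov--Shiryaev formula, where each observable is a group and the factors of each cycle form a group. There is a partition of the observables and factors which connects all groups, and in which every block has a nonzero cumulant. By independence, all members of a block are functions of the same entry of $Z$.

Call a block a \emph{vertex} if it contains an observable or lies in column $0$. Every other block consists of copies of one standard Gaussian variable, and so is a \emph{pair}. Call a factor \emph{free} if it belongs to a vertex.

For $z\sim N(0,1)$, the generating function of the Hermite polynomials gives $\kappa(\tau(z),z^{[l]})=\E[\tau(z)\mathrm{He}_l(z)]$. This vanishes for $l\le3$. So a vertex with exactly one observable contains at least four factors. As $s_1\ge1$, there is such a vertex, and in particular $\nu\ge1$. Connectedness then forces every vertex to contain a factor. Since $\tau$ is even, every vertex contains at least two.

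\emph{Step 2: clusters and strands.}
A \emph{cluster} is a maximal set of cycles connected through pairs. Within a cluster, the alternating paths of corners and pairs match each free factor with another one in the same row. Hence every row contains an even number of the free factors of the cluster. Let $2b$ be their total number. Connectedness gives $b\ge1$.

The alternating paths of links and pairs also match the free factors. We call these $b$ paths \emph{strands}. A strand is \emph{oblique} if its ends lie in different columns, in which case it contains an oblique link.

Suppose that the cluster has $\nu'$ cycles and $\nu'-1+\lambda$ pairs, where $\lambda\ge0$. Counting its factors gives
\begin{equation}\label{count}
\sum_{\mathcal C\text{ in the cluster}}\bigl(\ell(\mathcal C)-1\bigr)=b-1+\lambda .
\end{equation}
Let $\Gamma$ be the multigraph whose nodes are the rows containing free factors of the cluster, and whose edges are its strands. All degrees are even and positive, so $\Gamma$ has at most $b$ nodes.

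The graph $\Gamma$ has at most $\lambda+1$ connected components. To see this, start from the $\nu'$ circles formed by links and corners, and eliminate the pairs one at a time. To eliminate a pair, delete its two factors, merge their links, and merge their corners. Discard any closed curve which has no factors left. If the two factors lie on different circles, the circles become one. Otherwise one circle becomes at most two. Eliminating first the $\nu'-1$ pairs of a spanning tree leaves one circle, and eliminating the others leaves at most $\lambda+1$. These circles give closed walks which cover $\Gamma$.

\emph{Step 3: ordering the clusters.}
The clusters are connected through vertices, and each vertex lies in one row. We can therefore order them so that the graph $\Gamma$ of each cluster after the first shares a row with an earlier graph. A node of $\Gamma$ is \emph{old} if it occurs in an earlier graph, and \emph{new} otherwise. In the first graph, we declare one node to be old.

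Every one of the $p$ rows contains a vertex. So the numbers $a$ of new nodes satisfy
\begin{equation}\label{newrows}
\sum_{\text{clusters}}a=p-1 .
\end{equation}
Since $a\le b-1$, each cluster has
\[
\chi:=b-1+\lambda-a\ge0 .
\]
With \eqref{count} and \eqref{newrows}, this proves the first inequality of the lemma.

Now order all strands, cluster by cluster. Call a strand \emph{closing} if it is a loop, or if its two rows are already connected by earlier strands. A cluster has at most $\chi+1$ closing strands. Indeed, identify all old nodes of $\Gamma$. The resulting graph has $b$ edges, $a+1$ nodes, and at most $\lambda+1$ components. So at most
\[
b-(a+1)+(\lambda+1)=\chi+1
\]
of its edges close a circuit when they are added in order, and every closing strand is among them.

Call a cluster \emph{tight} if $\chi=0$ and $b\ge2$. In that case $\lambda=0$ and $a=b-1$. Its graph $\Gamma$ is then a single circuit through $b$ distinct rows, of which exactly one is old. In particular, it has no loops, and each of its strands has an end at a new node of degree two.

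\emph{Step 4: counting the cost.}
Call a strand \emph{paid} if it is oblique, or if it is closing and its cluster is not tight. We claim that every cluster satisfies
\begin{equation}\label{paid}
\sum_{\mathcal C\text{ in the cluster}}\cost(\mathcal C)\ge2a+\#\{\text{paid strands of the cluster}\}.
\end{equation}
By \eqref{count}, the left side is at least $2a+2\chi+\#\{\text{oblique strands}\}$. This gives \eqref{paid} for tight clusters. It also gives \eqref{paid} when $\chi\ge1$, since then $2\chi\ge\chi+1$. In the remaining case $b=1$ and $a=0$, and \eqref{paid} holds because every cycle has cost at least one.

By Step 3, all loops are paid. Moreover, among the strands joining two given distinct rows, only the first two can be unpaid. A later one is closing, and it cannot have an end at a new node of degree two.

We finally count the ends of paid strands in each column $i$.
\begin{itemize}
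\item If $\alpha_i=1$, the column contains one vertex, which has at least four free factors. Each strand ending there is oblique or a loop. This gives at least four ends.
\item If $\alpha_i=2$ and both observables lie in one row, each strand ending in the column is again oblique or a loop. This gives at least two ends.
\item If $\alpha_i=2$ and the observables lie in different rows, the column contains two vertices, with at least eight free factors in total. An unpaid strand ending in the column must join these two rows, so there are at most two such strands. This leaves at least four ends.
\end{itemize}
Each strand has two ends, so there are at least $2s_1+s_2$ paid strands. Summing \eqref{paid} over the clusters and using \eqref{newrows} proves the second inequality.
\end{proof}

\section{Computation of some Gram matrices and moments}\label{app_gram}

In this section, we prove Lemma \ref{lem_gram}. Under (O), statements (i) and (ii) hold with $\varepsilon=0$. Under (G), statement (i) fails with probability at most $2me^{-\sqrt d/C}$, by the concentration of Gaussian norms.

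For (ii) under (G), we use \cite[Theorem 5.62]{Vershynin} in the following form. Let $z_1,\dots,z_m$ be independent random unit vectors in $\R^N$, where $N\ge m$ and $\E z_jz_j^\top=I/N$. Then their Gram matrix $G$ satisfies
\[
\E\|G-I\|\le C\Bigl(\log m\cdot\E\max_j\sum_{j'\ne j}\langle z_j,z_{j'}\rangle^2\Bigr)^{1/2}.
\]
Take $z_j=b_j/\sqrt{1-1/d}$ in the space of traceless symmetric matrices. The orthogonal group acts irreducibly on this space, which gives the condition on $\E z_jz_j^\top$. We have
\[
\langle b_j,b_{j'}\rangle=(u_j^\top u_{j'})^2-\frac1d,
\qquad
\E\max_{j\ne j'}(u_j^\top u_{j'})^4\le\frac{C\log^2d}{d^2}.
\]
Hence the Gram matrix $G_b$ of $(b_j)_j$ satisfies $\E\|G_b-I\|\le Cd^{-\gamma/2}\log^{3/2}d$.

The extreme singular values of the matrix with columns $b_j$ are $2$-Lipschitz functions of $(u_1,\dots,u_m)$. By the last bound, their medians are $1+o(d^{-\gamma/4})$. Concentration on a product of spheres now gives $\|G_b-I\|\le Cd^{-\gamma/4}$, except with probability $Ce^{-\sqrt d/C}$.

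Let $G_l$ be the Gram matrix of $(u_j^{\otimes l})_j$. On the event (i), the standard bound for the norm of a Gaussian matrix gives $\|G_1\|\le C(1+m/d)$, except with probability $e^{-d}$. Moreover,
\[
G_3-I=G_1\circ(G_b-I)+\frac{G_1}d,\qquad G_{l+1}-I=G_1\circ(G_l-I).
\]
So \eqref{schur} proves (ii) for all $l\ge3$.

For (iii), put $\rho=\|x\|/\sqrt d$ and $\bar v=\sum_jv_j/\sqrt m$, so that $|\bar v|\le\sqrt m$. Under (G), we write
\[
f(x)-q_0(x)=\frac1{\sqrt m}\sum_jv_j\Bigl(\sigma(w_j^\top x)-\frac{\rho}{\sqrt{2\pi}}\Bigr)-\frac{\bar v\,(\rho-1)^2}{2\sqrt{2\pi}} .
\]
Given $x$, the first term is centered and sub-Gaussian with parameter $\rho$. Also $\|(\rho-1)^2\|_{L^a}\le Ca/d$ for $a\ge2$, and $\sqrt m\le d$. Under (O), we write
\[
f(x)-q_0(x)=\frac1{\sqrt m}\sum_jv_j\Bigl(\sigma(w_j^\top x)-\frac1{\sqrt{2\pi}}\Bigr)-\frac{\bar v\,(\rho^2-1)}{2\sqrt{2\pi}} .
\]
Given $W$, the first term is centered and sub-Gaussian with parameter one. Also $\|\rho^2-1\|_{L^a}\le Ca/\sqrt d$, and $m\le d$.

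In both cases, $\|\tilde y_1\|_{L^a}\le Ca$ for all $a\ge4$. Jensen's and Markov's inequalities then give
\[
\Pr\bigl(\E[\tilde y_1^4\mid W]^{1/4}>eCa\bigr)\le e^{-a}.
\]
Taking $a=\log^3d$ proves (iii). For large $d$, the failure probabilities for (i) and (ii) sum to less than $e^{-\log^3d}$, which completes the proof. \qed

\end{document}
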